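# On the Optimal Rate of Projected Bures-Wasserstein Gradient Methods under Euclidean Strong Convexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Fan et al. (2024) proved that projected Bures-Wasserstein (BW) gradient descent converges linearly for Euclidean strongly convex and smooth losses over Euclidean convex sets. They assume that the eigenvalues of every iterate lie in an interval $[\lambda,\Lambda]$, and their iteration bound multiplies the natural condition number $K$ of the problem by a factor containing $(\Lambda/\lambda)^9$. We give an accelerated method that uses one gradient and one BW projection per iteration and needs no assumption on its iterates. If the spectrum of the minimizer lies in $[\lambda,\Lambda]$, it reaches relative accuracy $\varepsilon$ in $O(\sqrt K\log(K/\varepsilon))$ iterations, for every closed convex constraint set and in every dimension. A polynomial bound holds for singular minimizers. We also prove that no deterministic method based on BW projections can improve the order $\sqrt K$, and that the exact order for the original algorithm is $K$.

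## 1. Introduction

We study the problem

$$\min_\Sigma f(\Sigma)\quad\text{subject to }\Sigma\in C,\tag{1}$$

where $C$ is a closed convex set of $n\times n$ positive semidefinite matrices that is accessed through its projection in the Bures-Wasserstein (BW) distance. This access is natural in constrained barycenter problems and distributionally robust estimation (Nguyen et al., 2023). There $C$ is a BW ball, whose BW projection has a closed form (Fan et al., 2024).

We take $f$ to be $\alpha$-strongly convex, $\beta$-smooth and $L$-Lipschitz in the Euclidean sense. Neither $f$ nor $C$ need be geodesically convex. For eigenvalue bounds $0<\lambda\le\Lambda$, put

$$\ell:=\beta\Lambda+L,\qquad K:=\frac{\ell}{\alpha\lambda},\qquad \kappa:=\frac\Lambda\lambda\le K.\tag{2}$$

To our knowledge, the best guarantee in this generality is Theorem 4.10 of Fan et al. (2024). Their Assumption 4.5 requires $\lambda I\preceq\Sigma_k\preceq\Lambda I$ for all iterates of projected BW gradient descent (BWGD), and it has to be verified separately for each problem. Their step size $\eta\lesssim(\kappa^{3/2}L)^{-1}$ and their Lemma 4.7 lead to an iteration bound of order at least $K\kappa^9L^3\rho^2\log(1/\varepsilon)$, where $\rho$ is the BW radius of $C$.

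This leaves two questions. Can a method based on BW projections converge linearly with no hypothesis on its own trajectory? And how many projections does it need?

### 1.1. Our Contributions

**Accelerated convergence with no assumption on the iterates** Our main result, Theorem 4.6, shows that Algorithm 1 converges globally with contraction factor $1-1/(48\sqrt K)$ whenever the minimizer satisfies $\lambda I\preceq\Sigma^\star\preceq\Lambda I$. This hypothesis follows from that of Fan et al. by passing to the limit. The set $C$ may be unbounded and may contain singular matrices. If $\Sigma^\star$ violates the lower bound, the theorem still holds with an explicit additive error.

**The exact order for projected BWGD** Under the assumption of Fan et al., their unmodified algorithm contracts by $1-1/(8K)$ per step, and no constant step size improves this order (Theorem 3.2 and Remark 3.3).

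**A lower bound for all deterministic methods** Theorem 5.1 shows that $\Omega(\sqrt K\log(1/\varepsilon))$ BW projections are necessary in the worst case, even if $f$ is known and the query points are arbitrary.

### 1.2. Related Works

**Convergence Analysis of BWGD** Chewi et al. (2020) and Altschuler et al. (2021) proved linear rates for the unconstrained barycenter problem. Afham (2026) obtained a dimension-free rate at unit step size by clipping eigenvalues after each step. That argument uses the fact that clipping does not increase the barycenter objective, and it does not treat a general loss or constraint set. Our results are general and do not supersede these problem-specific bounds.

**Acceleration in Wasserstein Geometry** The accelerated proximal methods of Nylöf et al. (2026) and Ushiyama et al. (2026) need convexity of a lift to transport maps, or convexity along generalized geodesics. This fails in our setting already for $f(\sigma)=(\sigma-1)^2$. For the square parametrization of the orthant, Bhaya et al. (2026) prove acceleration locally or under sign conditions on the gradient.

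**Hidden Convexity and Envelopes** Our analysis of the unmodified algorithm compares a step with a point on the Euclidean segment to $\Sigma^\star$. This device comes from the hidden convexity literature; see Fatkhullin et al. (2025). The function $f+h_M$ used below is a BW analogue of the augmented Lagrangian (Rockafellar, 1976) and of the forward-backward envelope (Patrinos & Bemporad, 2013). The momentum scheme is Nesterov's (2013), analyzed by coupling two steps as in Allen-Zhu & Orecchia (2017). What we add is that the BW envelope is Euclidean convex, and that a Euclidean momentum step coupled with a BW exponential step preserves eigenvalue bounds.

**Oracle Lower Bounds** We use a resisting oracle (Nemirovski & Yudin, 1983) with a chain of affine pieces in the spirit of Drori & Taylor (2022). Related bounds exist for Euclidean proximal steps (Jang et al., 2023) and for linear minimization over a hidden set (Grimmer & Liu, 2026). We know of none for BW projections.

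## 2. Backgrounds

**Notations** We write $\|\cdot\|$ for the spectral norm, $\langle A,B\rangle=\operatorname{tr}(A^\top B)$, and $\|H\|_\Sigma^2=\operatorname{tr}(H\Sigma H)$ for symmetric $H$. Let $\mathcal I[a,b]=\{\Sigma:aI\preceq\Sigma\preceq bI\}$. The Euclidean projection onto $\mathcal I[\lambda,\Lambda]$, which clips eigenvalues, is denoted by $\operatorname{clip}$. The symmetric Euclidean gradient is $Df$, and
$$B_f(\Sigma',\Sigma)=f(\Sigma')-f(\Sigma)-\langle Df(\Sigma),\Sigma'-\Sigma\rangle .$$
A *factor* of $\Sigma$ is a square matrix $X$ with $XX^\top=\Sigma$.

### 2.1. BW and Euclidean Geometry

For $A,B\succeq0$, the BW distance is given by $d^2(A,B)=\operatorname{tr}\big(A+B-2(A^{1/2}BA^{1/2})^{1/2}\big)$. For symmetric $H$ we set $\exp_\Sigma(H)=(I+H)\Sigma(I+H)$.

We use two standard facts (Bhatia et al., 2019). First, for every factor $X$ of $A$,

$$d(A,B)=\min\{\|E\|_F:(X+E)(X+E)^\top=B\}.\tag{3}$$

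If $A\succ0$, the minimum is attained at $X+E=T_{AB}X$, where $T_{AB}=A^{-1/2}(A^{1/2}BA^{1/2})^{1/2}A^{-1/2}$. Second, $d^2$ is jointly convex in the Euclidean sense.

The matrix $E=B^{1/2}-A^{1/2}$ solves $B^{1/2}E+EA^{1/2}=B-A$. Taking the inner product with $E$ and using (3) gives, for $A\succ0$,

$$d(A,B)\le\frac{\|A-B\|_F}{\sqrt{\lambda_{\min}(A)}+\sqrt{\lambda_{\min}(B)}}.\tag{4}$$

If $\Sigma=XX^\top$, $\Sigma'=(X+E)(X+E)^\top$ and $S$ is symmetric, then

$$\big|\langle S,\Sigma'-\Sigma\rangle-2\langle SX,E\rangle\big|=|\langle S,EE^\top\rangle|\le\|S\|\,\|E\|_F^2.\tag{5}$$

### 2.2. Assumptions on the Loss

The following assumption is in force throughout.

**Assumption 2.1.** Problem (1) has a minimizer $\Sigma^\star$. On a convex set $\Omega$ containing $\Sigma^\star$ and $\mathcal I[\lambda/2,2\Lambda]$, the function $f$ is differentiable and $\alpha$-strongly convex with $\alpha>0$, the gradient $Df$ is $\beta$-Lipschitz in the Frobenius norm, and $\|Df\|\le L$.

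Write $f^\star=f(\Sigma^\star)$ and $G^\star=Df(\Sigma^\star)$. Optimality gives

$$\langle G^\star,P-\Sigma^\star\rangle\ge0\quad\text{for all }P\in C.\tag{6}$$

The Baillon-Haddad theorem holds on open convex sets: a $\beta$-Lipschitz gradient of a convex function is $1/\beta$-cocoercive (Wachsmuth & Wachsmuth, 2023). Applying it on the interior of $\Omega$ and extending by continuity,

$$\langle Df(\Sigma)-G^\star,\Sigma-\Sigma^\star\rangle\ge\beta^{-1}\|Df(\Sigma)-G^\star\|_F^2\quad\text{for all }\Sigma\in\Omega.\tag{7}$$

Let $\Sigma,\Sigma'\in\mathcal I[0,2\Lambda]\cap\Omega$ be as in (5). The identity $\Sigma'-\Sigma=(X+E)E^\top+EX^\top$, smoothness and (5) give

$$\|\Sigma'-\Sigma\|_F^2\le8\Lambda\|E\|_F^2,\qquad f(\Sigma')\le f(\Sigma)+2\langle Df(\Sigma)X,E\rangle+(L+4\beta\Lambda)\|E\|_F^2.\tag{8}$$

### 2.3. Projected BW Gradient Descent Update

Let $P_C(A)$ denote any minimizer of $d(A,\cdot)$ over $C$. One exists by continuity and coercivity. Since the BW gradient is $2Df$, projected BWGD is the iteration

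$$\Sigma_{k+1}=P_C\big(\exp_{\Sigma_k}(-2\eta Df(\Sigma_k))\big).\tag{9}$$

## 3. Analysis of Projected BW Gradient Descent

We begin with iteration (9), which introduces our main tool. For a symmetric matrix $M$ and $R=I-2\eta M$, define the *envelope*

$$h_M(\Sigma):=\frac1{2\eta}\min_{P\in C}d^2(R\Sigma R,P)-2\eta\operatorname{tr}(M\Sigma M),\qquad\Sigma\succeq0.\tag{10}$$

**Lemma 3.1.** *The function $h_M$ is Euclidean convex. For every factor $X$ of $\Sigma$,*

$$h_M(\Sigma)=\min\Big\{2\langle MX,E\rangle+\frac1{2\eta}\|E\|_F^2:\ (X+E)(X+E)^\top\in C\Big\},\tag{11}$$

*and the minimum is attained with $X+E$ a factor of $P_C(R\Sigma R)$. For every $P\in C$,*

$$h_M(\Sigma)\le\langle M,P-\Sigma\rangle+\Big(\frac1{2\eta}+\|M\|\Big)d^2(\Sigma,P).\tag{12}$$

*Proof.* Partial minimization of the jointly convex function $d^2$ over the convex set $C$ gives a convex function. The map $\Sigma\mapsto R\Sigma R$ and the last term of (10) are linear, so $h_M$ is convex. For (11), apply (3) to the factor $RX$ of $R\Sigma R$ and use
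$$\frac1{2\eta}\|X+E-RX\|_F^2-2\eta\|MX\|_F^2=2\langle MX,E\rangle+\frac1{2\eta}\|E\|_F^2 .$$
For (12), insert in (11) the matrix $E$ that attains $d(\Sigma,P)$ in (3), and apply (5). □

**Theorem 3.2.** *Let $\Sigma_0\in C$ and $0<\eta\le1/(8\ell)$. If the iterates of (9) lie in $\mathcal I[\lambda,\Lambda]$, then*
$$f(\Sigma_k)-f^\star\le(1-\eta\alpha\lambda)^k\big(f(\Sigma_0)-f^\star\big).$$
*For $\eta=1/(8\ell)$ the contraction factor is $1-1/(8K)$.*

*Proof.* Put $\Sigma=\Sigma_k$, $G=Df(\Sigma)$, $t=\eta\alpha\lambda\le1/8$ and $P=\Sigma+t(\Sigma^\star-\Sigma)\in C$. Since $P\succeq(1-t)\lambda I$, inequality (4) gives $d^2(\Sigma,P)\le t^2\|\Sigma^\star-\Sigma\|_F^2/(2\lambda)$. Since $L+4\beta\Lambda\le1/(2\eta)$, relations (8), (11) and (12) give
$$f(\Sigma_{k+1})\le f(\Sigma)+h_G(\Sigma)\le f(\Sigma)+t\Big(\langle G,\Sigma^\star-\Sigma\rangle+\frac\alpha2\|\Sigma^\star-\Sigma\|_F^2\Big).$$
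By strong convexity, the right side is at most $(1-t)f(\Sigma)+tf^\star$. □

*Remark 3.3.* The order $K$ is exact for (9). Let $C$ be the whole $2\times2$ cone, let $\Sigma^\star=\operatorname{Diag}(\lambda,\Lambda)$, and take
$$f(\Sigma)=\tfrac\alpha2\|\Sigma-\Sigma^\star\|_F^2+\tfrac{\beta-\alpha}2(\Sigma_{22}-\Lambda)^2,\qquad L=2\beta\Lambda .$$
From a diagonal start, the two diagonal entries evolve by independent scalar maps. Their derivatives at the solution are $1-4\eta\alpha\lambda$ and $1-4\eta\beta\Lambda$. The second fixed point is repelling unless $\eta\le1/(2\beta\Lambda)$, and in that case the first derivative is at least $1-6/K$.

## 4. Analysis of Accelerated Projected BW Gradient Descent

A projection onto $C$ can produce arbitrarily small eigenvalues, so we do not use its output as the next iterate. We use it to differentiate the envelope, and we minimize the convex function $f+h_M$ over well-conditioned matrices that may be infeasible. The matrix $M$ acts as a multiplier and is a running average of gradients.

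Throughout this section we assume $\Sigma^\star\preceq\Lambda I$ and set
$$\eta=\frac1{144\ell},\qquad\tau=\frac1{12\sqrt K},\qquad\theta=\frac\tau2,\qquad\Delta_M(\Sigma):=f(\Sigma)+h_M(\Sigma)-f^\star.$$
We also put $\Sigma^\circ=\operatorname{clip}(\Sigma^\star)$ and
$$\delta:=\operatorname{tr}(\Sigma^\circ-\Sigma^\star)=\sum_i\big(\lambda-\lambda_i(\Sigma^\star)\big)_+ .$$
In the main case $\Sigma^\star\succeq\lambda I$, we have $\Sigma^\circ=\Sigma^\star$ and $\delta=0$.

### 4.1. Properties of the Envelope

Let $\Sigma\succ0$ and $\|M\|\le L$, so that $R\succ0$. With $A=R\Sigma R$ and $P=P_C(A)$, define

$$\Gamma_M(\Sigma):=\frac1{2\eta}R(I-T_{AP})R-2\eta M^2.\tag{13}$$

This matrix gives a Euclidean lower model and a BW upper model of $h_M$.

**Lemma 4.1.** *The matrix $\Gamma=\Gamma_M(\Sigma)$ is a Euclidean subgradient of $h_M$ at $\Sigma$. For every symmetric $H$,*
$$h_M(\exp_\Sigma(H))\le h_M(\Sigma)+\langle\Gamma,H\Sigma+\Sigma H\rangle+(72\ell+2L)\|H\|_\Sigma^2.$$

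The next lemma shows that $\Delta_M$ measures the error even at infeasible points. It also bounds the cost of updating $M$. Both lemmas are proved in Appendix A.

**Lemma 4.2.** *Let $Y\in\mathcal I[\lambda,2\Lambda]$, let $M,G$ be symmetric, and let $M^+=(1-\theta)M+\theta G$. Put $m=\|M-G^\star\|_F^2$ and $a=\|G-G^\star\|_F^2$. Then*

$$\Delta_M(Y)\ge B_f(Y,\Sigma^\star)-\frac m{36\beta},\tag{14}$$

$$\Delta_{M^+}(Y)\le(1+\theta)\Delta_M(Y)-\theta B_f(Y,\Sigma^\star)+\frac{5\theta(a+m)}{36\beta}.\tag{15}$$

### 4.2. The Accelerated Update

**Algorithm 1** Accelerated Projected BW Gradient Descent

**Input:** $\alpha,\beta,L,\lambda,\Lambda$ and any $Y_0\in\mathcal I[\lambda,\Lambda]$. Set $Z_0=Y_0$ and $M_0=Df(Y_0)$.

**for** $k=0,1,\dots,N-1$ **do**

1. $\Sigma_k\leftarrow(Y_k+\tau Z_k)/(1+\tau)$ and $\bar Z_k\leftarrow(1-\tau)Z_k+\tau\Sigma_k$.
2. $g_k\leftarrow Df(\Sigma_k)+\Gamma_{M_k}(\Sigma_k)$.
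3. $Z_{k+1}\leftarrow\operatorname{clip}\big(\bar Z_k-\frac{2\tau}\alpha g_k\big)$.
4. $Y_{k+1}\leftarrow\exp_{\Sigma_k}(H_k)$, where $H_k\Sigma_k+\Sigma_kH_k=\tau(Z_{k+1}-\bar Z_k)$.
5. $M_{k+1}\leftarrow(1-\theta)M_k+\theta Df(\Sigma_k)$.

**Output:** $Y_N$ and the feasible point $\widehat\Sigma_N=P_C\big(\exp_{Y_N}(-2\eta Df(Y_N))\big)$.

Each iteration uses one gradient, one BW projection, and a constant number of matrix products and eigendecompositions.

### 4.3. Convergence Analysis

We consider one iteration, drop the index $k$, and mark the next iterate with $+$. Put $G=Df(\Sigma)$, $Q=\tau(Z^+-\bar Z)$ and $u=\|H\|_\Sigma^2$. Step 1 gives $\Sigma-\tau\bar Z=(1-\tau)Y$. Hence

$$\Sigma+Q=(1-\tau)Y+\tau Z^+,\qquad Y^+=(1-\tau)Y+\tau Z^++H\Sigma H.\tag{16}$$

#### 4.3.1. Verifying the eigenvalue bounds

**Lemma 4.3.** *For all $k$, we have $Z_k\in\mathcal I[\lambda,\Lambda]$, $Y_k,\Sigma_k\in\mathcal I[\lambda,2\Lambda]$ and $\|M_k\|\le L$.*

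*Proof.* We use induction. Only the bounds on $Y^+$ need an argument, and $Y^+\succeq\lambda I$ follows from (16).

Both $Z^+$ and $\bar Z$ lie in $\mathcal I[0,2\Lambda]$, so $\|Q\|\le2\tau\Lambda$. The symmetric matrix $J=\Sigma^{1/2}H\Sigma^{1/2}$ is similar to $H\Sigma$. If $H\Sigma v=\sigma v$ for a real unit vector $v$, then $2\sigma=v^\top Qv$. Thus $\|J\|\le\|Q\|/2\le\tau\Lambda$, a case of the matrix arithmetic-geometric mean inequality (Bhatia & Davis, 1993). Since $\Sigma\succeq Y/2$,
$$H\Sigma H=\Sigma^{-1/2}J^2\Sigma^{-1/2}\preceq\tau^2\Lambda^2\Sigma^{-1}\preceq2\tau^2\Lambda^2Y^{-1}.$$
By (16), $Y^+\preceq\psi(Y)$ for the convex scalar function $\psi(y)=(1-\tau)y+\tau\Lambda+2\tau^2\Lambda^2/y$. At the endpoints,
$$\psi(2\Lambda)=(2-\tau+\tau^2)\Lambda\le2\Lambda,\qquad\psi(\lambda)\le(1+2\tau^2\kappa)\Lambda\le2\Lambda.$$
So $\psi\le2\Lambda$ on $[\lambda,2\Lambda]$, and $Y^+\preceq2\Lambda I$. □

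#### 4.3.2. Verifying the descent condition

Let $r=\frac\alpha4\|Z-\Sigma^\circ\|_F^2$.

**Lemma 4.4.** *Every iteration satisfies*
$$\Delta_M(Y^+)+r^+\le(1-\tau)\big(\Delta_M(Y)+r\big)-\theta B_f(\Sigma^\star,\Sigma)-68\ell u+75\tau\ell\delta.$$

*Proof.* Lemma 4.1 and (8), applied with $E=HX$, give

$$\Delta_M(Y^+)\le\Delta_M(\Sigma)+\langle g,Q\rangle+76\ell u.\tag{17}$$

By (16),
$$Q=(1-\tau)(Y-\Sigma)+\tau(\Sigma^\circ-\Sigma)+\tau(Z^+-\Sigma^\circ).$$
We treat the three terms in turn. For the first, convexity gives

$$\Delta_M(\Sigma)+\langle g,Y-\Sigma\rangle\le\Delta_M(Y).\tag{18}$$

For the second, $\Sigma^\circ$ commutes with $\Sigma^\star$ and dominates it, so $d^2(\Sigma^\circ,\Sigma^\star)\le\delta$. Then (12) gives $h_M(\Sigma^\circ)\le74\ell\delta$. Also $\langle G,\Sigma^\circ-\Sigma^\star\rangle\le\ell\delta$. Therefore

$$\begin{aligned}\Delta_M(\Sigma)+\langle g,\Sigma^\circ-\Sigma\rangle&\le f(\Sigma)+\langle G,\Sigma^\circ-\Sigma\rangle-f^\star+h_M(\Sigma^\circ)\\&\le-B_f(\Sigma^\star,\Sigma)+75\ell\delta.\end{aligned}\tag{19}$$

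For the third, the optimality condition of the Euclidean projection in Step 3 gives
$$\tau\langle g,Z^+-\Sigma^\circ\rangle\le\frac\alpha2\langle\bar Z-Z^+,Z^+-\Sigma^\circ\rangle=\frac\alpha4\|\bar Z-\Sigma^\circ\|_F^2-r^+-\frac\alpha{4\tau^2}\|Q\|_F^2.$$
In an eigenbasis of $\Sigma$, with eigenvalues $\sigma_i$,
$$u=\sum_{i,j}\frac{Q_{ij}^2}{2(\sigma_i+\sigma_j)}\le\frac{\|Q\|_F^2}{4\lambda},\qquad\text{so}\qquad\frac\alpha{4\tau^2}\|Q\|_F^2\ge144\ell u.$$
The matrix $\Sigma^\circ$ is also the Euclidean projection of $\Sigma^\star$ onto $\mathcal I[\lambda,2\Lambda]$, a convex set containing $\Sigma$. Hence
$$\frac\alpha4\|\Sigma-\Sigma^\circ\|_F^2\le\frac\alpha4\|\Sigma-\Sigma^\star\|_F^2\le\frac12B_f(\Sigma^\star,\Sigma).$$
Using $\bar Z=(1-\tau)Z+\tau\Sigma$ and convexity of the squared norm, we obtain

$$\tau\langle g,Z^+-\Sigma^\circ\rangle\le(1-\tau)r-r^++\frac\tau2B_f(\Sigma^\star,\Sigma)-144\ell u.\tag{20}$$

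Add $(1-\tau)\times$(18), $\tau\times$(19) and (20), and insert the result in (17). □

#### 4.3.3. Linear Convergence Result

Define the potential
$$V_k:=\Delta_{M_k}(Y_k)+\frac\alpha4\|Z_k-\Sigma^\circ\|_F^2+\frac1{3\beta}\|M_k-G^\star\|_F^2.$$

**Lemma 4.5.** *For all $k$, we have $V_{k+1}\le(1-\tau/4)V_k+80\tau\ell\delta$.*

*Proof.* Let $a,m$ be as in Lemma 4.2. Put $w=\Delta_M(Y)+r$ and $w^+=\Delta_{M^+}(Y^+)+r^+$. Apply (15) at $Y^+$, use $r^+\le(1+\theta)r^+$, and then apply Lemma 4.4. Since $\tau=2\theta$ and $\theta\le1/24$,

$$\begin{aligned}w^+\le{}&(1-\theta-2\theta^2)w-\theta\big[B_f(\Sigma^\star,\Sigma)+B_f(Y^+,\Sigma^\star)\big]\\&-68\ell u+\frac{5\theta(a+m)}{36\beta}+80\tau\ell\delta.\end{aligned}\tag{21}$$

The quantity $w$ may be negative, but $w\ge-m/(36\beta)$ by (14). As $\theta/2+2\theta^2\le\theta$,
$$(1-\theta-2\theta^2)w\le\Big(1-\frac\theta2\Big)w+\frac{\theta m}{36\beta}.$$
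The bracket in (21) equals $B_f(Y^+,\Sigma)+\langle G-G^\star,Y^+-\Sigma^\star\rangle$. By (7) and the first part of (8), it is at least
$$\frac a\beta-\sqrt a\,\|Y^+-\Sigma\|_F\ge\frac a{2\beta}-\frac\beta2\|Y^+-\Sigma\|_F^2\ge\frac a{2\beta}-4\ell u.$$
Substituting both estimates in (21) gives
$$w^+\le\Big(1-\frac\theta2\Big)w+\frac{\theta m}{6\beta}-\frac{13\theta a}{36\beta}+80\tau\ell\delta.$$
Step 5 gives $m^+\le(1-\theta)m+\theta a$. Divide this by $3\beta$ and add it to the last display. The total coefficient of $a$ is negative, and that of $m$ is $(1-\theta/2)/(3\beta)$. □

**Theorem 4.6.** *Let Assumption 2.1 hold and let $\Sigma^\star\preceq\Lambda I$. For every $Y_0\in\mathcal I[\lambda,\Lambda]$, Algorithm 1 satisfies*

$$\|Y_N-\Sigma^\star\|_F^2\le148K\Big(1-\frac1{48\sqrt K}\Big)^N\|Y_0-\Sigma^\star\|_F^2+\frac{640\,\ell\delta}\alpha.\tag{22}$$

*If also $\Sigma^\star\succeq\lambda I$, then $\delta=0$, and the feasible output satisfies $f(\widehat\Sigma_N)-f^\star\le\varepsilon$ whenever*
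$$N\ge48\sqrt K\,\log\Big(148K\,\|Y_0-\Sigma^\star\|_F^2\,\max\Big\{\frac{36}{\lambda^2},\frac{19\alpha K}\varepsilon\Big\}\Big).$$

*Proof.* For $Y\in\mathcal I[\lambda,2\Lambda]$, inequality (12) with $P=\Sigma^\star$ and the convexity of $f$ give

$$\Delta_{Df(Y)}(Y)\le73\ell\,d^2(Y,\Sigma^\star).\tag{23}$$

With (4) and $\alpha\le\beta\le\ell/\lambda$, this yields
$$V_0\le\Big(\frac{73\ell}\lambda+\frac\alpha4+\frac\beta3\Big)\|Y_0-\Sigma^\star\|_F^2\le74\alpha K\|Y_0-\Sigma^\star\|_F^2.$$
Lemma 4.5 gives $V_N\le(1-\tau/4)^NV_0+320\ell\delta$, while (14) gives $V_N\ge\frac\alpha2\|Y_N-\Sigma^\star\|_F^2$. This proves (22). The second claim follows from (22) and the next lemma, which is proved in Appendix B. □

**Lemma 4.7.** *If $\Sigma^\star\in\mathcal I[\lambda,\Lambda]$ and $\|Y_N-\Sigma^\star\|_F\le\lambda/6$, then $f(\widehat\Sigma_N)-f^\star\le19\alpha K\|Y_N-\Sigma^\star\|_F^2$.*

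Since $\delta\le n\lambda$, inequality (22) also covers singular minimizers.

**Corollary 4.8.** *Let Assumption 2.1 hold with $\Omega=\mathcal I[0,2\Lambda]$, let $\Sigma^\star\preceq\Lambda I$, and let $0<\varepsilon\le\Lambda$. With $\lambda=\alpha\varepsilon^2/(1280n\ell)$, Algorithm 1 achieves $\|Y_N-\Sigma^\star\|_F\le\varepsilon$ after*
$$N=O\Big(\frac{\sqrt n\,\ell}{\alpha\varepsilon}\log\frac{2n\ell}{\alpha\varepsilon}\Big)$$
*iterations.*

*Proof.* The last term of (22) is at most $\varepsilon^2/2$. Moreover, $K=1280n\ell^2/(\alpha\varepsilon)^2$ and $\|Y_0-\Sigma^\star\|_F^2\le n\Lambda^2\le n\ell^2/\alpha^2$. □

## 5. Lower Bound on the Number of BW Projections

Consider a deterministic method that knows $f$ and learns about $C$ only through $N$ calls to $P_C$. Its queries are arbitrary positive semidefinite matrices, chosen adaptively, and its output $\widehat\Sigma$ need not be feasible. If a query has several nearest points in $C$, the oracle may return any of them.

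**Theorem 5.1.** *Let $0<\alpha\le\beta$, $\Lambda\ge3\lambda>0$, $L\ge4\alpha\Lambda$ and $K_0:=L/(\alpha\lambda)\ge200$. In dimension $n=1+(N+1)(N+2)$ there is a quadratic $f$ with the following property. For every such method there is a closed convex set $C$ for which Assumption 2.1 holds, $\Sigma^\star\in\mathcal I[\lambda,\Lambda]$, $\|\Sigma^\star-2\lambda I\|_F=\lambda$, and*
$$\|\widehat\Sigma-\Sigma^\star\|_F^2\ge\Big(1-\frac{12}{\sqrt{K_0}}\Big)^N\lambda^2.$$

The proof is in Appendix C. If $\beta\Lambda=O(L)$, then $K_0=\Theta(K)$. In that regime, Theorems 4.6 and 5.1 show that reducing the squared error by a factor $\varepsilon\le1/K$ takes $\Theta(\sqrt K\log(1/\varepsilon))$ projections in the worst case. In particular, no dimension-free rate expressed in terms of $K$ can improve the order $\sqrt K$.

## 6. Conclusion

With BW projections as the only access to the constraint set, problem (1) can be solved at the optimal order $\sqrt K$ under eigenvalue bounds on the minimizer alone. The trajectory assumption is removed for Algorithm 1, while Theorem 3.2 still uses it for the original iteration. Algorithm 1 requires exact projections and knowledge of the problem constants. We leave open whether the lower bound extends to randomized methods, whether the term $\beta\Lambda$ in $K$ is necessary when $L\ll\beta\Lambda$, and what the optimal rate is for singular minimizers.

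## References

Afham, A. Projected Riemannian gradient descent for the Bures-Wasserstein barycenter: Dimension-independent linear convergence at unit step size. arXiv:2609.03762, 2026.

Allen-Zhu, Z. and Orecchia, L. Linear coupling: An ultimate unification of gradient and mirror descent. In *ITCS*, 2017.

Altschuler, J., Chewi, S., Gerber, P. R., and Stromme, A. Averaging on the Bures-Wasserstein manifold: Dimension-free convergence of gradient descent. In *NeurIPS*, 2021.

Bhatia, R. and Davis, C. More matrix forms of the arithmetic-geometric mean inequality. *SIAM Journal on Matrix Analysis and Applications*, 14(1):132–136, 1993.

Bhatia, R., Jain, T., and Lim, Y. On the Bures-Wasserstein distance between positive definite matrices. *Expositiones Mathematicae*, 37(2):165–191, 2019.

Bhaya, A., Mirandola, H., and Mayrink Verdun, C. Geodesic methods for constraint-preserving optimization via parametrization-induced geometry. arXiv:2612.13456, 2026.

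Chewi, S., Maunu, T., Rigollet, P., and Stromme, A. J. Gradient descent algorithms for Bures-Wasserstein barycenters. In *COLT*, 2020.

Drori, Y. and Taylor, A. On the oracle complexity of smooth strongly convex minimization. *Journal of Complexity*, 68, 2022.

Fan, J., Han, Y., Liu, Z., Cai, J.-F., Wang, Y., and Zhou, Z. On the convergence of projected Bures-Wasserstein gradient descent under Euclidean strong convexity. In *ICML*, PMLR 235, 2024.

Fatkhullin, I., He, N., and Hu, Y. Stochastic optimization under hidden convexity. *SIAM Journal on Optimization*, 35(4):2544–2571, 2025.

Grimmer, B. and Liu, N. Lower bounds for linear minimization oracle methods optimizing over strongly convex sets. arXiv:2602.22608, 2026.

Jang, U., Das Gupta, S., and Ryu, E. K. Computer-assisted design of accelerated composite optimization methods: OptISTA. arXiv:2305.15704, 2023.

Nemirovski, A. S. and Yudin, D. B. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

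Nesterov, Y. *Introductory Lectures on Convex Optimization: A Basic Course*. Springer, 2013.

Nguyen, V. A., Shafieezadeh-Abadeh, S., Kuhn, D., and Mohajerin Esfahani, P. Bridging Bayesian and minimax mean square error estimation via Wasserstein distributionally robust optimization. *Mathematics of Operations Research*, 48(1):1–37, 2023.

Nylöf, J., Nietert, S., Pallage, J., Ferrari-Trecate, G., Kuhn, D., and Lygeros, J. An accelerated proximal gradient method for Wasserstein space. arXiv:2611.08468, 2026.

Patrinos, P. and Bemporad, A. Proximal Newton methods for convex composite optimization. In *IEEE Conference on Decision and Control*, 2013.

Rockafellar, R. T. Augmented Lagrangians and applications of the proximal point algorithm in convex programming. *Mathematics of Operations Research*, 1(2):97–116, 1976.

Ushiyama, K., Feng, Y., Fujii, K., Fujimoto, Y., and Isobe, N. Wasserstein accelerated proximal gradient algorithms. arXiv:2611.03524, 2026.

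Wachsmuth, D. and Wachsmuth, G. A simple proof of the Baillon-Haddad theorem on open subsets of Hilbert spaces. *Journal of Convex Analysis*, 30(4):1319–1328, 2023.

## A. Proofs of Lemmas 4.1 and 4.2

### A.1. Proof of Lemma 4.1

Let $X$ be a factor of $\Sigma$ and let $T=T_{AP}$. Then $TRX$ is a factor of $P$, and $d(A,P)=\|(I-T)RX\|_F$. We use the same point $P$ and the same factor as a competitor in (10) at $\exp_\Sigma(H)$:
$$\begin{aligned}h_M(\exp_\Sigma(H))&\le\frac1{2\eta}\|(I-T)RX+RHX\|_F^2-2\eta\|MX+MHX\|_F^2\\&=h_M(\Sigma)+2\langle\Gamma X,HX\rangle+\Big\langle\Big(\frac{R^2}{2\eta}-2\eta M^2\Big)HX,\,HX\Big\rangle.\end{aligned}$$
Here $2\langle\Gamma X,HX\rangle=\langle\Gamma,H\Sigma+\Sigma H\rangle$ and
$$\frac{R^2}{2\eta}-2\eta M^2=\frac1{2\eta}I-2M\preceq(72\ell+2L)I.$$
This proves the stated inequality.

The function $h_M$ is finite and convex, and $\Sigma\succ0$, so it has a subgradient $\Gamma'$ at $\Sigma$. Combining the subgradient inequality with the upper bound at $\exp_\Sigma(tH)$ gives
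$$t\langle\Gamma'-\Gamma,H\Sigma+\Sigma H\rangle\le O(t^2)$$
for both signs of $t$. The map $H\mapsto H\Sigma+\Sigma H$ is a bijection of the symmetric matrices. Hence $\Gamma'=\Gamma$. □

### A.2. Proof of Lemma 4.2

Let $X$ be a factor of $Y$, and let $E$ attain the minimum in (11) for $h_M(Y)$. By (6) and (5),
$$0\le\langle G^\star,Y-\Sigma^\star\rangle+2\langle G^\star X,E\rangle+L\|E\|_F^2.$$
Subtracting the right side from $\Delta_M(Y)=f(Y)-f^\star+2\langle MX,E\rangle+72\ell\|E\|_F^2$ gives

$$\Delta_M(Y)\ge B_f(Y,\Sigma^\star)+2\langle(M-G^\star)X,E\rangle+(72\ell-L)\|E\|_F^2.\tag{24}$$

We have $\|X\|^2\le2\Lambda$ and $72\ell-L\ge72\beta\Lambda$. So every matrix $S$ satisfies

$$2|\langle SX,E\rangle|\le2\sqrt{2\Lambda}\,\|S\|_F\|E\|_F\le\frac{\|S\|_F^2}{36\beta}+(72\ell-L)\|E\|_F^2.\tag{25}$$

Taking $S=M-G^\star$ proves (14).

The same $E$ is feasible in (11) for $h_{M^+}(Y)$, so
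$$\Delta_{M^+}(Y)\le\Delta_M(Y)+2\theta\langle(G-M)X,E\rangle.$$
Add to the right side $\theta$ times the nonnegative difference between the two sides of (24). With $S=(G-G^\star)-2(M-G^\star)$, this gives
$$\Delta_{M^+}(Y)\le(1+\theta)\Delta_M(Y)-\theta B_f(Y,\Sigma^\star)+\theta\big[2\langle SX,E\rangle-(72\ell-L)\|E\|_F^2\big].$$
Now (25) and $\|S\|_F^2\le5(a+m)$ prove (15). □

## B. Proof of Lemma 4.7

Write $Y=Y_N$, $G=Df(Y)$ and $d_\star=d(Y,\Sigma^\star)$. By (4),
$$d_\star\le\frac{\|Y-\Sigma^\star\|_F}{2\sqrt\lambda}\le\frac{\sqrt\lambda}{12}.$$
Let $X$ be a factor of $Y$. Choose $E$ attaining (11) for $h_G(Y)$ with $X+E$ a factor of $\widehat\Sigma_N$, and put $e=\|E\|_F$. By (3) and the first part of (8),
$$\|(G-G^\star)X\|_F\le\sqrt{2\Lambda}\,\beta\,\|Y-\Sigma^\star\|_F\le4\ell d_\star.$$
Combining (23) and (24) gives $71e^2-8d_\star e\le73d_\star^2$, so $e\le2d_\star$. Therefore $d(\widehat\Sigma_N,\Sigma^\star)\le3d_\star\le\sqrt\lambda/4$.

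By (3), $\widehat\Sigma_N$ has a factor within distance $\sqrt\lambda/4$ of $(\Sigma^\star)^{1/2}$. The singular values of that factor lie in $[\frac34\sqrt\lambda,\frac54\sqrt\Lambda]$, so $\widehat\Sigma_N\in\mathcal I[\lambda/2,2\Lambda]$. We may now apply (8), followed by (11) and (23):
$$f(\widehat\Sigma_N)-f^\star\le\Delta_G(Y)\le73\ell d_\star^2\le19\alpha K\|Y-\Sigma^\star\|_F^2.\qquad\square$$

## C. Proof of Theorem 5.1

**The instance.** BW projections commute with scaling all matrices by a positive constant. After rescaling $\Sigma$ and $f$, we may assume $\alpha=1$ and $\lambda=1/2$. Then $L=K_0/2\ge4\Lambda$.

Index the coordinates by $0,\dots,n-1$, and split the nonzero indices into blocks $J_1,\dots,J_{N+1}$ of size $N+2$. Put
$$L_0=\frac L2,\qquad f(\Sigma)=\frac12\|\Sigma-I\|_F^2+L_0\Sigma_{00}.$$
This function is $1$-strongly convex and $1$-smooth, and $\|Df\|\le2\Lambda+L_0\le L$ on $\mathcal I[0,2\Lambda]$.

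Let $b=\sqrt{L_0/8}=\sqrt{K_0/32}>2$ and $q=1-2/b\ge1-12/\sqrt{K_0}$. Define positive numbers $s_j,b_j$ by
$$s_j^2=\tfrac14(1-q)q^{j-1},\quad b_j=b\quad(j\le N),\qquad s_{N+1}^2=\tfrac14q^N,\quad b_{N+1}=1.$$
Then $\sum_{i\ge j}s_i^2=q^{j-1}/4$. Consequently,

$$b_js_j^2\le2\sum_{i\ge j}s_i^2\quad(j\le N+1),\qquad2\sum_{i>k}s_i^2=(b-2)s_k^2\quad(k\le N).\tag{26}$$

The adversary will choose unit vectors $v_j$ supported on $J_j$. They define the affine functions
$$\xi_j(\Sigma)=\langle v_j,\operatorname{diag}(\Sigma)-\mathbf 1\rangle,\qquad\phi_j=\frac1{L_0}\Big[\sum_{i<j}s_i(s_i-\xi_i)+b_js_j(s_j-\xi_j)\Big]$$
and the decreasing closed convex sets
$$C_k=\big\{\Sigma\succeq0:\ \Sigma_{ii}\le2\text{ for }i\ge1,\ \ \Sigma_{00}\ge1+\phi_j(\Sigma)\text{ for }j\le k\big\}.$$
The set $C_k$ depends only on $v_1,\dots,v_k$. The final constraint set is $C=C_{N+1}$.

**The minimizer.** Let $\Sigma^\star=I+\operatorname{Diag}(\sum_js_jv_j)$. Then $\|\Sigma^\star-I\|_F=1/2$, so $\Sigma^\star\in\mathcal I[1/2,3/2]$. Every $\phi_j$ vanishes at $\Sigma^\star$, so $\Sigma^\star\in C$. For $P\in C$,
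$$\langle Df(\Sigma^\star),P-\Sigma^\star\rangle=L_0\big(P_{00}-1-\phi_{N+1}(P)\big)\ge0.$$
Hence $\Sigma^\star$ solves (1).

**The oracle.** Let $A^{(k)}$ be the $k$-th query, and put $\hat a^{(k)}_i=\min\{2,A^{(k)}_{ii}\}$. On receiving this query, choose $v_k$ orthogonal to the $k$ vectors $\hat a^{(1)}-\mathbf 1,\dots,\hat a^{(k)}-\mathbf 1$.

Write $a=\operatorname{diag}(A^{(k)})$. Let $p$ minimize the convex function $\sum_i(\sqrt{p_i}-\sqrt{a_i})^2$ over the diagonals of matrices in $C_k$. Rescale the $i$-th row of $(A^{(k)})^{1/2}$ to length $\sqrt{p_i}$, using any direction for a zero row. Call the resulting matrix $U$, and answer $P^{(k)}=UU^\top$, which lies in $C_k$.

By (3) and the triangle inequality applied to each row, every $P\succeq0$ satisfies
$$d^2(A^{(k)},P)\ge\sum_i\big(\sqrt{P_{ii}}-\sqrt{a_i}\big)^2,$$
and equality holds for $P^{(k)}$. Thus $P^{(k)}$ is a BW projection of $A^{(k)}$ onto $C_k$.

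When the method outputs $\widehat\Sigma$, choose $v_{N+1}$ orthogonal to all $N$ vectors $\hat a^{(k)}-\mathbf 1$ and to $\operatorname{diag}(\widehat\Sigma)-\mathbf 1$. The block size allows all these choices. Then $\xi_{N+1}(\widehat\Sigma)=0$, and so
$$\|\widehat\Sigma-\Sigma^\star\|_F^2\ge s_{N+1}^2=q^N\lambda^2.$$

**Consistency of the answers.** Since $C\subseteq C_k$, it remains to show that $P^{(k)}\in C$.

The problem defining $p$ has domain $\{p_0\ge0,\ 0\le p_i\le2\text{ for }i\ge1\}$ and $k$ affine constraints, which hold strictly for large $p_0$. Hence there are multipliers $\nu_1,\dots,\nu_k\ge0$ such that $p$ minimizes
$$\sum_i(\sqrt{p_i}-\sqrt{a_i})^2+\sum_{j\le k}\nu_j\big(1+\phi_j(p)-p_0\big)$$
over that domain. This function must be bounded below as $p_0\to\infty$, which forces $\sum_j\nu_j\le1$.

The function is separable in the coordinates. For $j>k$, the coordinates in $J_j$ appear in none of the $k$ constraints. So $p=\hat a^{(k)}$ on $J_j$, and $\xi_j(P^{(k)})=0$ by the choice of $v_j$. For $i\in J_k$, scalar minimization gives
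$$p_i=\min\Big\{2,\frac{a_i}{(1+t_i)^2}\Big\},\qquad t_i=-\frac{\nu_kbs_k}{L_0}(v_k)_i=-\frac{\nu_ks_k}{8b}(v_k)_i .$$
We have $|t_i|\le1/2$, and on this range the map $t\mapsto\min\{2,a_i/(1+t)^2\}$ is $8$-Lipschitz. Therefore
$$\xi_k(P^{(k)})=\langle v_k,p-\hat a^{(k)}\rangle\le8\Big(\sum_{i\in J_k}t_i^2\Big)^{1/2}\le\frac{s_k}b.$$
For $j>k$, evaluating at $P^{(k)}$ and using (26) gives
$$\begin{aligned}L_0(\phi_j-\phi_k)&=-(b-1)s_k(s_k-\xi_k)+\sum_{k<i<j}s_i^2+b_js_j^2\\&\le-\frac{(b-1)^2}b\,s_k^2+(b-2)s_k^2<0.\end{aligned}$$
Thus $P^{(k)}_{00}\ge1+\phi_k(P^{(k)})\ge1+\phi_j(P^{(k)})$ for every $j>k$. This shows $P^{(k)}\in C$ and completes the proof. □
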